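\documentclass[pmlr]{jmlr}

\title[Arbitrary alternatives on infinite random graphs]{Testing against arbitrary alternatives on infinite random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\let\epsilon\varepsilon
\def\I{\mathbb I}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cX{\mathcal X}
\def\cA{\mathcal A}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cT{\mathcal T}
\def\cl{\operatorname{cl}}
\def\conv{\operatorname{conv}}

\begin{abstract}
We give a necessary and sufficient condition for the existence of a consistent test between two arbitrary hypotheses about a stationary ergodic random graph, and a formula for the best attainable significance level. The previously known criterion requires the alternative to be the complement of the null, and we show that its natural extension to other alternatives is false. We also characterize the pairs that admit asymptotically consistent and uniformly consistent tests. The results apply to time series as well, where they answer a question of Ryabko and disprove the second half of his conjecture relating these notions of consistency.
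\end{abstract}

\section{Introduction}
A statistician who explores a very large network by walking on it sees a tiny part of it, and can justify few assumptions about the rest. \citet{Ryabko:17} proposed to assume only that the law of the network belongs to the set $\cE$ of stationary ergodic laws. In this framework a test of $H_0$ against $H_1$ is consistent if it keeps a prescribed level at every sample size and, under $H_1$, almost surely rejects from some time on. The main theorem of that work says that $H_0$ has a consistent test against $\cE\setminus H_0$ if and only if
\begin{equation}\label{eq:old}
W_\mu(H_0)=1\quad\text{for all }\mu\in\cl H_0,
\end{equation}
where $W_\mu$ is the ergodic decomposition of $\mu$.

A model that cannot be tested against everything may still be testable against the departures that matter, such as transience of the graph. For a general alternative $H_1$, it suffices that $H_0$ be contained in a set that satisfies~\eqref{eq:old} and misses $H_1$. It is necessary that
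\begin{equation}\label{eq:naive}
W_\mu(H_1)=0\quad\text{for all }\mu\in\cl H_0.
\end{equation}
Finding exact conditions is left open, already for finite-alphabet time series, in \citep[Section~5.7]{Ryabko:19}.

Here we solve this problem. Call a face of the convex set of stationary laws \emph{regular} if it is a countable intersection of open convex sets. The main result, Theorem~\ref{th:main}, places no restriction on $H_0,H_1\subset\cE$:
\begin{quote}
A consistent test exists if and only if, for every $\alpha>0$, some regular face $\Phi$ disjoint from $H_1$ satisfies $W_\mu(\Phi)\ge1-\alpha$ for all $\mu\in\cl H_0$.
\end{quote}
When the condition fails, the same theorem gives the infimum of the levels that can be achieved. Neither of the two earlier conditions is exact. In particular, \eqref{eq:naive} can hold for two hypotheses closed in $\cE$ although no level below~1 is attainable (Theorem~\ref{th:naive}).

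Theorem~\ref{th:other} gives exact criteria for asymptotic and uniform consistency. \citet[Conjecture~5.2]{Ryabko:19} conjectured that the existence of a uniformly consistent test implies that of a consistent one, which in turn implies that of an asymptotically consistent one. The first implication was proved by \citet{Yao:unif}. We disprove the second (Theorem~\ref{th:conj}).

\noindent{\bf Related work: topological criteria.} Criterion~\eqref{eq:old} was first obtained for time series \citep{Ryabko:12}, and our necessity argument starts from the one used there. For uniform consistency, \citet{Ryabko:14} gives a sufficient condition and a different necessary one. For asymptotic consistency, \citet{Nobel:06} gives a sufficient condition, building on the i.i.d.\ results of \citet{Dembo:94}. \citet{Yao:weak} shows that almost sure consistency is strictly more demanding than consistency in probability. Exact criteria for general pairs are known for i.i.d.\ data \citep{Boeken:26,Ramdas:26} and for a single observation \citep{Kraft:55,Larsson:26}. The i.i.d.\ arguments reduce the error by repeating an experiment on independent blocks. This is impossible under ergodicity alone, where the best level can be any number between 0 and~1.

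\section{Setup: Stationary networks and regular faces}
We use the setting of \citet{Ryabko:17}, which is based on \citep{Benjamini:12}. A \emph{network} is a connected graph with at least one edge and degrees at most $M$, whose vertices carry marks from a finite set $\cX$. Let $\Omega$ be the set of isomorphism classes of networks with a distinguished walk $o_1,o_2,\dots$, and let $\theta$ be the shift along the walk. The \emph{$r$-view} of $\omega\in\Omega$ consists of the ball of radius $r$ around the root $o_1$ and the vertices $o_1,\dots,o_r$. An event or a function is \emph{local} if it is determined by the $r$-view for some $r$.

The local events form a base of a compact metrizable topology on $\Omega$. They are its clopen sets, and $\theta$ is continuous. A closed set $C$ is the decreasing intersection of the local events $C^{(r)}$, where $C^{(r)}$ consists of the points that share their $r$-view with a point of $C$.

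A random rooted network is identified with the law on $\Omega$ obtained by running a simple random walk from its root. Let $\cS$ be the set of such laws that are $\theta$-invariant, and $\cE$ the set of ergodic ones. We write $\mu(f)$ for $\int f\,d\mu$. The topology on $\cS$ is that of the distributional distance
$$d(\mu,\nu)=\sum_k 2^{-k}|\mu(F_k)-\nu(F_k)|,$$
where $(F_k)$ lists the local events; this is the topology of weak convergence. For closed $C$, the function $\mu\mapsto\mu(C)$ is upper semicontinuous (u.s.c.).

We need two standard facts.
\begin{itemize}
\item[(A)] The set $\cS$ is compact and convex. Each $\mu\in\cS$ has a unique \emph{ergodic decomposition}, that is, a probability measure $W_\mu$ on $\cE$ with $\mu(A)=\int\nu(A)\,dW_\mu(\nu)$ for all Borel $A$. The extreme points of $\cS$ are the ergodic laws, and they form a $G_\delta$ set \citep{Gray:88,Phelps:01,Ryabko:17}.
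\item[(B)] If $Q$ is a compact subset of a compact convex set, then $\cl\conv Q$ is the set of barycentres of probability measures on $Q$. An extreme point is the barycentre only of its own point mass \citep[Section~1]{Phelps:01}.
\end{itemize}
The proofs of Theorems~\ref{th:main} and~\ref{th:other} use only these facts and the topological properties of $(\Omega,\theta)$ just listed. They therefore apply to the invariant laws of any continuous map of a compact metrizable space with a clopen base, and in particular to finite-alphabet time series.

\begin{definition}[regular face]
A convex set $\Phi\subset\cS$, possibly empty, is a \emph{face} if $t\mu+(1-t)\mu'\in\Phi$ with $0<t<1$ and $\mu,\mu'\in\cS$ implies $\mu,\mu'\in\Phi$. A face is \emph{regular} if it is the intersection of countably many convex sets that are open in $\cS$.
\end{definition}
A closed face is regular, since it is the intersection of its $1/k$-neighbourhoods. Regular faces need not be closed.

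\section{Sampling, detection}
The sample $S_n$ consists of the first $n$ vertices of the walk and their neighbourhoods of radius $\kappa(n)$, where $\kappa(n)\uparrow\infty$. A test is given by its rejection events $T_n$, with $T_n$ determined by $S_n$. These events are local.

Conversely, let $T_1,T_2,\dots$ be any local events, and put $T_0=\emptyset$. At time $n$ one can use $T_{m(n)}$, where $m(n)\le n$ is the largest index such that $S_n$ determines $T_0,\dots,T_{m(n)}$. Since $m(n)\uparrow\infty$, this delay preserves every notion of consistency considered below. From now on a \emph{test} is thus any sequence of local events.

The main step is to find out which properties of an ergodic law can be confirmed in the limit from such samples. We first show that, on $\cE$, a u.s.c.\ convex function of the law is the mean of a u.s.c.\ function of the data. For continuous affine functions, representations of this kind are known from \citep{Israel:84,Jenkinson:06}. Steps~1 and~2 below are standard in Choquet theory.

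\begin{lemma}\label{l:lift}
Let $u:\cS\to[0,\infty)$ be convex and u.s.c. There is a u.s.c.\ function $U:\Omega\to[-\infty,\infty)$ such that $\nu(U)=u(\nu)$ for all $\nu\in\cE$.
\end{lemma}
\begin{proof}
By compactness $u$ is bounded. Call a local function $f$ a \emph{majorant} if $\mu(f)>u(\mu)$ for all $\mu\in\cS$. Let $\cL$ be the countable set of rational-valued majorants.

\emph{Step 1: $\inf_{f\in\cL}\nu(f)=u(\nu)$ for $\nu\in\cE$.}
Let $t>u(\nu)$. The set $\Gamma=\{(\mu,s):0\le s\le u(\mu)\}$ is compact. A probability measure on $\Gamma$ with barycentre $(\nu,t)$ would have first marginal $\delta_\nu$, which would force $t\le u(\nu)$. So $(\nu,t)\notin\cl\conv\Gamma$ by~(B). By the Hahn--Banach theorem there are a local function $g$ and reals $a,c$ such that
$$\nu(g)-at<c<\mu(g)-as\quad\text{for all }(\mu,s)\in\Gamma.$$
Taking $(\mu,s)=(\nu,0)$ gives $a>0$. Hence $f=(g-c)/a$ is a majorant with $\nu(f)<t$. Increasing its values slightly makes them rational.

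\emph{Step 2: $u(\mu)\le\int u\,dW_\mu$ for $\mu\in\cS$.}
Partition $\cS$ into finitely many Borel sets of diameter at most $1/k$, and move the $W_\mu$-mass of each set to its barycentre. Taking closed convex hulls does not increase diameters, so the resulting finitely supported measures $W^k$ converge weakly to $W_\mu$. Convexity gives $u(\mu)\le\int u\,dW^k$, and semicontinuity gives $\limsup_k\int u\,dW^k\le\int u\,dW_\mu$.

\emph{Step 3: for majorants $V$ and $f$ there is a majorant $V'$ such that $V'\le V$ on $\Omega$ and $\mu(V')\le\mu(f)$ on $\cS$.}
Put
$$g_n=2^{-n}\sum_{i=0}^{2^n-1}(V-f)\circ\theta^i,\qquad V_n=V-g_n^+.$$
Then $V_n$ is local, $V_n\le V$, and $\mu(V_n)\le\mu(V)-\mu(g_n)=\mu(f)$. Since $g_{n+1}^+\le(g_n^++g_n^+\circ\theta^{2^n})/2$, the sequence $\mu(V_n)$ is non-decreasing. By (A), the ergodic theorem, bounded convergence and Step~2,
$$\lim_n\mu(V_n)=\int\min\{\nu(V),\nu(f)\}\,dW_\mu(\nu)>\int u\,dW_\mu\ge u(\mu).$$
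Thus the sets $\{\mu:\mu(V_n)>u(\mu)\}$ increase and cover $\cS$. They are open, so one of them equals $\cS$. Take the corresponding $V_n$ as $V'$.

Finally, write $\cL=\{f_1,f_2,\dots\}$. Step~3 produces majorants $U_1\ge U_2\ge\cdots$ with $\mu(U_j)\le\mu(f_j)$ on $\cS$. Their infimum $U$ is u.s.c. By monotone convergence and Step~1, $\nu(U)=u(\nu)$ for $\nu\in\cE$.
\end{proof}

\begin{lemma}\label{l:det}
For $B\subset\cE$ the following are equivalent.
\begin{itemize}
\item[(a)] $B=\cE\setminus\Phi$ for a regular face $\Phi$.
\item[(b)] $B=\{\nu\in\cE:u(\nu)>0\}$ for a convex u.s.c.\ function $u:\cS\to[0,\infty)$.
\item[(c)] There is an $F_\sigma$ set $D\subset\Omega$ with $\nu(D)=\I_B(\nu)$ for all $\nu\in\cE$.
\end{itemize}
\end{lemma}
We call such sets $B$ \emph{detectable}.

\begin{proof}
(a)$\Rightarrow$(b). If $\Phi=\emptyset$, take $u=1$. Otherwise fix $\sigma\in\Phi$ and write $\Phi=\bigcap_kO_k$ with $O_k$ open and convex. For $\mu\in\cS$ and $\lambda\ge1$ let $\mu_\lambda=\sigma+(\mu-\sigma)/\lambda\in\cS$, and consider the gauge
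$$p_k(\mu)=\inf\{\lambda\ge1:\mu_\lambda\in O_k\}.$$
It is finite because $\mu_\lambda\to\sigma$ as $\lambda\to\infty$. It is u.s.c., and hence bounded, because $\{p_k<c\}=\bigcup_{1\le\lambda<c}\{\mu:\mu_\lambda\in O_k\}$. It is convex because, for $\lambda''=t\lambda+(1-t)\lambda'$,
$$(t\mu+(1-t)\mu')_{\lambda''}=\frac{t\lambda}{\lambda''}\,\mu_\lambda+\frac{(1-t)\lambda'}{\lambda''}\,\mu'_{\lambda'}.$$
On $\Phi$ we have $p_k=1$. If $\mu\notin\Phi$, then $(\sigma+\mu)/2\notin\Phi$, since $\Phi$ is a face. This midpoint then lies outside some $O_k$, and convexity of $O_k$ gives $p_k(\mu)\ge2$. The uniformly convergent series $u=\sum_k2^{-k}(p_k-1)/\max p_k$ is therefore convex and u.s.c., and vanishes exactly on $\Phi$.

(b)$\Rightarrow$(c). Take $U$ from Lemma~\ref{l:lift} and let
$$D=\bigcup_m\bigcap_{n\ge m}\Big\{\frac1n\sum_{i=0}^{n-1}U\circ\theta^i\ge\frac1m\Big\}.$$
The sets in braces are closed. For $\nu\in\cE$ the function $U$ is integrable, being bounded above with a finite mean. So the averages converge to $u(\nu)$ almost surely, and $\nu(D)=\I_B(\nu)$.

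(c)$\Rightarrow$(a). Write $D=\bigcup_mD_m$ with $D_m$ closed. Then
$$\Phi=\{\mu\in\cS:\mu(D)=0\}=\bigcap_{m,k}\{\mu:\mu(D_m)<1/k\}$$
is a regular face, and $\cE\setminus\Phi=B$.
\end{proof}

\section{Testing: criteria for arbitrary pairs}
Throughout, $H_0$ and $H_1$ are non-empty subsets of $\cE$. They need not be measurable.

\begin{definition}[consistency]
A test $(T_n)$ is \emph{consistent at level $\alpha$} if
\begin{itemize}
\item[(i)] $\mu(T_n)\le\alpha$ for all $n$ and all $\mu\in H_0$, and
\item[(ii)] $\nu(\liminf_nT_n)=1$ for all $\nu\in H_1$.
\end{itemize}
Let $\alpha^*(H_0,H_1)$ be the infimum of the $\alpha\in(0,1]$ for which such a test exists. A \emph{consistent test} is a family containing one such test for every $\alpha\in(0,1)$.
\end{definition}

\begin{theorem}[Criterion for an arbitrary alternative]\label{th:main}
For all $H_0,H_1\subset\cE$,
\begin{equation}\label{eq:main}
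\alpha^*(H_0,H_1)=\inf_\Phi\ \sup_{\mu\in\cl H_0}W_\mu(\cE\setminus\Phi),
\end{equation}
where $\Phi$ ranges over the regular faces disjoint from $H_1$. In particular, the following are equivalent.
\begin{itemize}
\item[(i)] $H_0$ has a consistent test against $H_1$.
\item[(ii)] For every $\alpha>0$ there is a regular face $\Phi$, disjoint from $H_1$, with $W_\mu(\Phi)\ge1-\alpha$ for all $\mu\in\cl H_0$.
\item[(iii)] For every $\alpha>0$ there is a convex u.s.c.\ function $u:\cS\to[0,\infty)$, positive on $H_1$, with $W_\mu(u>0)\le\alpha$ for all $\mu\in\cl H_0$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:det} it is enough to prove~\eqref{eq:main}. Denote its right-hand side by $\beta$.

Let $(T_n)$ be consistent at level $\alpha$. By continuity, $\mu(T_n)\le\alpha$ on $\cl H_0$. The closed sets $C_m=\bigcap_{n\ge m}T_n$ increase to a set $C$ with $\mu(C)\le\alpha$ on $\cl H_0$ and $\nu(C)=1$ on $H_1$. For $0<t<1$, the function
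$$u(\mu)=\sum_m2^{-m}(\mu(C_m)-t)^+$$
is convex and u.s.c. By Lemma~\ref{l:det} there is a regular face $\Phi$ with $\cE\setminus\Phi=\{\nu\in\cE:\nu(C)>t\}$. This face misses $H_1$. By Markov's inequality, $W_\mu(\cE\setminus\Phi)\le\mu(C)/t\le\alpha/t$ on $\cl H_0$. Letting $t\to1$, we get $\beta\le\alpha^*$.

For the converse we may assume $\beta<1$. Let $\beta<\alpha<1$, and take a regular face $\Phi$ that misses $H_1$ and has $W_\mu(\cE\setminus\Phi)<\alpha$ on $\cl H_0$. Let $D$ be the set given by Lemma~\ref{l:det} for $\cE\setminus\Phi$, and write it as an increasing union of closed sets $D_m$. Then
$$\mu(D_m)\le\mu(D)=W_\mu(\cE\setminus\Phi)<\alpha\quad\text{for }\mu\in\cl H_0.$$
For fixed $m$, the open sets $\{\mu:\mu(D_m^{(r)})<\alpha\}$ increase with $r$ and cover the compact set $\cl H_0$. So one of them, with $r=r_m$ say, contains $\cl H_0$. The test $T_m=D_m^{(r_m)}$ has level $\alpha$. Moreover $\liminf_mT_m\supset D$, and $\nu(D)=1$ for $\nu\in H_1$. Hence $\alpha^*\le\beta$.
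\end{proof}

We turn to the other two notions in \citep{Ryabko:19}. A test is \emph{asymptotically consistent} if $\I_{T_n}\to i$ almost surely under every law in $H_i$, $i=0,1$. It is \emph{uniformly consistent} if $\mu(T_n)\to i$ uniformly over $\mu\in H_i$, $i=0,1$.

\begin{theorem}[Asymptotic and uniform consistency]\label{th:other}
Let $H_0,H_1\subset\cE$.
\begin{itemize}
\item[(a)] An asymptotically consistent test exists if and only if each of the two hypotheses lies in a regular face disjoint from the other hypothesis.
\item[(b)] A uniformly consistent test exists if and only if there is a Borel set $B\subset\cE$ with $W_\mu(B)=i$ for all $\mu\in\cl H_i$, $i=0,1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Given a test, the sets $D^i=\{\I_{T_n}\to i\}$ are $F_\sigma$. As in Lemma~\ref{l:det}, $\{\mu:\mu(D^{1-i})=0\}$ is a regular face. It contains $H_i$ and misses $H_{1-i}$.

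Conversely, given the faces, Lemma~\ref{l:det} provides $F_\sigma$ sets $D^i$ that have probability 1 under $H_i$ and 0 under $H_{1-i}$. We use the first-index rule of \citet{Dembo:94}. List the closed sets making up $D^0$ and $D^1$ in one sequence $C_1,C_2,\dots$, and label each by 0 or 1 according to its origin. At stage $n$ output the label of the first $j\le n$ with $\omega\in C_j^{(n)}$, or 0 if there is none. Under a law in $H_i$, almost surely $\omega$ belongs to some $C_j$, and the first such set has label $i$. The finitely many earlier indices are eventually excluded, so the output converges to~$i$.

(b) Given a test, pass to a subsequence whose errors are at most $2^{-n}$. These bounds extend to the closures of the hypotheses. By the Borel--Cantelli lemma, $C=\liminf_nT_n$ satisfies $\mu(C)=i$ on $\cl H_i$. Take $B=\{\nu\in\cE:\nu(C)=1\}$.

For the converse we use the minimax argument of Le Cam and \citet{Kraft:55}. Let $Z$ be the Borel set of those $\omega$ along which the frequencies of local events converge to a law in $B$. Then $\mu(Z)=W_\mu(B)=i$ on $\cl H_i$, and by (B) also on $K_i=\cl\conv H_i$. So every pair $(\mu_0,\mu_1)\in K_0\times K_1$ is mutually singular. The total variation distance between their laws of the $r$-view is continuous in the pair and increases to~1. By Dini's theorem, for each $\epsilon>0$ there is an $r$ for which it is at least $1-\epsilon$ on $K_0\times K_1$. The finite-dimensional minimax theorem gives a $[0,1]$-valued function $f$ of the $r$-view with $\mu_1(f)-\mu_0(f)\ge1-\epsilon$ on $K_0\times K_1$. Both errors of the event $\{f>1/2\}$ are at most $2\epsilon$. Let $\epsilon\to0$.
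\end{proof}

The degree bound and the finiteness of $\cX$ can be dropped, at the cost of choosing a compactification. Allow all locally finite networks with marks in a standard Borel space, and require local events to be measurable. Let $\cA$ be a countable algebra of local events that is closed under $\theta^{-1}$. Let $\Omega_\cA\subset\{0,1\}^\cA$ be the closure of the image of $\omega\mapsto(\I_A(\omega))_{A\in\cA}$. The shift acts continuously on $\Omega_\cA$ by $(z_A)\mapsto(z_{\theta^{-1}A})$. Denote its set of invariant laws by $\cS_\cA$.

\begin{corollary}
In this setting $\alpha^*(H_0,H_1)$ is the infimum over $\cA$ of the right-hand side of~\eqref{eq:main}, evaluated in $\cS_\cA$ for the images of $H_0$ and $H_1$.
\end{corollary}
\begin{proof}
Images of ergodic laws are ergodic, and the clopen subsets of $\Omega_\cA$ correspond to the members of $\cA$. Theorem~\ref{th:main}, applied to $\Omega_\cA$, therefore gives the best level among the tests with all $T_n\in\cA$. Every test has this form for some $\cA$.
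\end{proof}

\section{Some examples of attainable levels}
For many alternatives the infimum in~\eqref{eq:main} can be removed.

\begin{proposition}\label{p:det}
If $H_1$ is detectable, then for every $H_0$
$$\alpha^*(H_0,H_1)=\sup_{\mu\in\cl H_0}W_\mu(H_1).$$
Detectable sets are closed under countable unions and finite intersections. They include the relatively open subsets of $\cE$, the $\sigma$-compact subsets of $\cE$, the set of transient ergodic networks, and the set of ergodic networks on which the speed of the walk exceeds a given $c\ge0$.
\end{proposition}
\begin{proof}
The formula follows from~\eqref{eq:main}, and the closure properties from Lemma~\ref{l:det}(c). For the examples we exhibit the function $u$ of Lemma~\ref{l:det}(b).

For $\cE$ itself take $u=1$. For $\cE\setminus Q$, with $Q\subset\cS$ closed and non-empty, take $u=d(\cdot,\cl\conv Q)$ and use~(B). For a compact $Q\subset\cE$ take $u=\I_Q$, which is convex because $Q$ consists of extreme points. For transience, which is an invariant event, take $u(\mu)=\mu(C)$, where $C$ is the closed event that the walk never returns to $o_1$. Finally, by subadditivity the speed $\ell(\mu)$ is both the limit and the infimum of $\mu(\operatorname{dist}(o_1,o_{n+1}))/n$. It is therefore affine and u.s.c., and we take $u=(\ell-c)^+$.
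\end{proof}

This contains the criterion of \citet{Ryabko:17}. Indeed, let $H_1=\cE\setminus H_0$. If $H_1$ meets $\cl H_0$, then $\alpha^*=1$ and \eqref{eq:old} fails. Otherwise $H_1$ is open in $\cE$, and $\alpha^*=0$ is equivalent to~\eqref{eq:old}. Likewise, Theorem~\ref{th:other}(a) gives an asymptotically consistent test for hypotheses lying in disjoint $\sigma$-compact subsets of $\cE$, as in \citep{Nobel:06}. As a graph example, the best level for testing any $H_0$ against transience is the supremum of the probability of transience over $\cl H_0$.

In the remaining examples $M\ge2$ and $\cX\supset\{0,1,*\}$. Let $q(\mu)$ be the probability that the root has mark~1. We use two more standard facts.
\begin{itemize}
\item[(C)] Writing a stationary $\cX$-valued process on the line $\Z$, rooted at 0, gives a law in $\cS$. This map is affine and continuous. It preserves ergodicity, by the random ergodic theorem \citep{Kakutani:51}.
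\item[(D)] Every stationary process with values in a compact metric space is a weak limit of ergodic processes with the same one-dimensional marginal. To see this, concatenate independent copies of its block of length $L$, shift by a uniform random phase, and let $L\to\infty$.
\end{itemize}
Let $\gamma_p\in\cE$ be the line with i.i.d.\ Bernoulli($p$) marks.

\begin{example}
Let $0<a<b<1$, $H_0=\{\nu\in\cE:q(\nu)\le a\}$ and $H_1=\{\nu\in\cE:q(\nu)>b\}$. Then $\alpha^*=a/b$. The upper bound follows from Proposition~\ref{p:det} and Markov's inequality. For the lower bound, (D) shows that $\frac ap\gamma_p+(1-\frac ap)\gamma_0\in\cl H_0$ for every $p\in(b,1]$.
\end{example}

\begin{example}
The face in Theorem~\ref{th:main}(ii) may have to depend on $\alpha$. Let $P\subset[0,1]$ be a dense $G_\delta$ set of Lebesgue measure zero, and let $H_1=\{\gamma_p:p\in P\}$. Let $H_0$ be a sequence of ergodic laws, none of the form $\gamma_p$, converging to $\mu=\int_0^1\gamma_p\,dp$. For open $O\supset P$, the set $\{\gamma_p:p\in O\}$ is $\sigma$-compact and hence detectable. Since $O$ can have arbitrarily small measure, a consistent test exists.

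However, if a regular face $\Phi$ misses $H_1$, then $\{p:\gamma_p\notin\Phi\}$ is an $F_\sigma$ set containing $P$. By Baire's theorem it contains an interval, so $W_\mu(\Phi)<1$. The same argument shows that $H_0$ is not contained in any set that satisfies~\eqref{eq:old} and misses $H_1$, since such a set is closed in $\cE$.
\end{example}

\section{Non-testable pairs}
Both constructions in this section use one compact family of measures. It is inspired by the theorem of \citet{Preiss:73} that a compact set of probability measures on the rationals need not be tight.

Give the set of subsets of $\N=\{1,2,\dots\}$ the product topology. For $x\subset\N$ let $x_k$ be its $k$th smallest element, with $x_k=\infty$ if $|x|<k$. The sets
$$V_{k,n}=\{x:x_k\le n<|x|\}$$
are open. Hence the set $\cK$ of probability measures $\tau$ satisfying $\tau(V_{k,n})\le1/k$ for all $k,n$ is compact. An infinite $x$ belongs to $V_{k,n}$ for all $n\ge x_k$. By Fatou's lemma, each $\tau\in\cK$ gives the infinite sets mass at most $1/k$ for every $k$, so it is concentrated on the finite sets.

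\begin{lemma}\label{l:tree}
Let $J$ be a family of finite subsets of $\N$ that carries no finitely supported $\tau\in\cK$. Then there is a family $\cT$ of finite sets, disjoint from $J$, such that $\emptyset\in\cT$ and, for each $s\in\cT$, we have $s\cup\{j\}\in\cT$ for all large $j$.
\end{lemma}
\begin{proof}
Call a finite set $s$ \emph{good} if there is a finitely supported probability measure $\tau$, carried by the members of $J$ that have $s$ as an initial segment, with $\tau(V_{k,n})\le1/k$ for all $k>|s|$ and all $n$. Each $s\in J$ is good, as $\tau=\delta_s$ shows. By assumption $\emptyset$ is not good.

Suppose that $s\cup\{j\}$ is good for infinitely many $j$ exceeding the elements of $s$, with witnesses $\tau_j$. Put $k=|s|+1$, and let $L_j$ be the largest size of a set in the support of $\tau_j$. Then $\tau_j(V_{k,n})=0$ unless $j\le n<L_j$. Choose $k$ values of $j$ for which these intervals are disjoint, and average the corresponding $\tau_j$. The average satisfies the constraints with index $k$ and inherits those with larger indices. So $s$ is good. We can thus take for $\cT$ the family of sets that are not good.
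\end{proof}

Next we encode countably many binary processes in one network. Let $\rho$ be the law of a stationary process $(y_t)_{t\in\Z}$ with values in $\{0,1\}^\N$. Independently of it, mark each $t\in\Z$ by $*$ with probability $1/2$, independently for different $t$. A site $t$ at distance $j\ge1$ from the nearest $*$ receives the mark $y_t(j)$. Call the resulting law $\pi\rho\in\cS$.

The map $\pi$ is affine and continuous. It preserves ergodicity, by (C) and because the product of an ergodic process and an i.i.d.\ one is ergodic. Hence it also maps ergodic decompositions to ergodic decompositions. The root is at distance $j$ from the nearest $*$ with probability $c_j=\frac32\,4^{-j}$, so
$$q(\pi\rho)=\sum_{j\ge1}c_j\,\rho(y_0(j)=1).$$

\begin{theorem}[The necessary condition is not sufficient]\label{th:naive}
There are sets $H_0,H_1$, both closed in $\cE$, such that $W_\mu(H_{1-i})=0$ for all $\mu\in\cl H_i$, $i=0,1$, and yet $\alpha^*(H_0,H_1)=1$. In fact, no test of level $\alpha<1$ satisfies $\nu(T_n)\to1$ for all $\nu\in H_1$.
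\end{theorem}
\begin{proof}
For $x\subset\N$, let $\rho_x$ have independent coordinates, the $k$th being a Markov chain on $\{0,1\}$ with uniform marginals that changes state with probability $1/(x_k+1)$. The law $\nu_x=\pi\rho_x$ is continuous in $x$, and $q(\nu_x)=1/4$.

If $x$ is infinite, all the chains are mixing, so $\nu_x\in\cE$. If $x$ is finite, the coordinates $k>|x|$ are constant in time and equal to independent fair bits $z_k$. Conditioning on these bits gives the ergodic components of $\nu_x$. On such a component $q$ equals a constant plus $\sum_{k>|x|}c_kz_k$, which is an injective function of the bits. Thus, for finite $x$, the distribution of $q$ under $W_{\nu_x}$ has no atoms. The same then holds under $W_\mu$ for every $\mu$ in the compact set
$$K=\Big\{\int\nu_x\,d\tau(x):\tau\in\cK\Big\}.$$
In particular, none of these laws is ergodic.

Let $H_1=\{\nu_x:x\text{ infinite}\}$. Every law in $K$ is a limit of ergodic laws with $q<1/4$: mix the underlying process with a small multiple of the all-zero process and apply~(D). Take a sequence $\mu_j\in K$ that accumulates at every point of $K$. Choose $\eta_j\in\cE$ with $d(\eta_j,\mu_j)<1/j$ and $q(\eta_j)<1/4$, and let $H_0=\{\eta_j:j\in\N\}$.

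We have $\cl H_0=H_0\cup K$ and $\cl H_1\subset\{\nu_x:x\subset\N\}$. Hence $H_0$ and $H_1$ are closed in $\cE$, and they are disjoint. The function $q$ takes countably many values on $H_0\cup H_1$, so $W_\mu(H_0\cup H_1)=0$ for each non-ergodic $\mu$ in either closure. This proves the claim about ergodic decompositions.

Suppose that $(T_n)$ has level $\alpha<1$ and $\nu(T_n)\to1$ on $H_1$. Fix $t\in(\alpha,1)$. The sets
$$Q_N=\{x:\nu_x(T_n)\ge t\text{ for all }n\ge N\}$$
are closed and increasing, and they cover all infinite $x$. Let $J$ be the family of finite sets in $\bigcup_NQ_N$. A finitely supported $\tau\in\cK$ carried by $J$ would give a law $\mu\in K\subset\cl H_0$ with $\mu(T_n)\ge t>\alpha$ for large $n$, which is impossible. So Lemma~\ref{l:tree} provides a family $\cT$.

Put $s^0=\emptyset$. Given $s^{N-1}\in\cT$, note that it lies outside the closed set $Q_N$. Choose $j$, larger than all its elements, so that $s^N=s^{N-1}\cup\{j\}\in\cT$ and no set with initial segment $s^N$ lies in $Q_N$. Every sufficiently large $j$ will do. The infinite set $\bigcup_Ns^N$ then belongs to no $Q_N$, a contradiction.
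\end{proof}
The same pair shows that the necessary condition of \citet[Theorem~2]{Ryabko:14} for uniform consistency is not sufficient.

\begin{theorem}[Consistency and asymptotic consistency]\label{th:conj}
There are $H_0,H_1\subset\cE$ that admit a consistent test but no asymptotically consistent test. On the other hand, whenever a consistent test exists, there is a test with $\mu(T_n)\to0$ for all $\mu\in H_0$ and $\nu(\liminf_nT_n)=1$ for all $\nu\in H_1$.
\end{theorem}
\begin{proof}
Fix a bijection $j:\N^2\to\N$ and write $y_t(k,n)$ for $y_t(j(k,n))$. Let $R_0$ be the compact convex set of stationary $\rho$ with $\rho(y_0(k,n)=1)\le1/k$ for all $k,n$. Let $R_0^e$ be the set of its ergodic members. Let $R_1$ be the set of ergodic $\rho$ such that, for each $k$, we have $\rho(y_0(k,n)=1)=1$ for all large $n$. Put $H_0=\pi R_0^e$ and $H_1=\pi R_1$.

\emph{A consistent test exists.} Let $C_{k,N}$ be the event that, for all $n\ge N$, no vertex at distance $j(k,n)$ from the nearest $*$ has mark~0. These events are closed, invariant and increasing in $N$. Hence $B_k=\{\nu\in\cE:\nu(\bigcup_NC_{k,N})=1\}$ is detectable, and it contains $H_1$.

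For ergodic $\rho$, the probability $\pi\rho(C_{k,N})$ is 0 or 1, and it is 1 only if $\rho(y_0(k,N)=1)=1$. By ergodic decomposition, $\pi\rho(C_{k,N})\le\rho(y_0(k,N)=1)$ for every stationary $\rho$. Therefore $W_\mu(B_k)\le1/k$ on $\pi R_0\supset\cl H_0$, and Theorem~\ref{th:main} applies.

\emph{No asymptotically consistent test exists.} Otherwise Theorem~\ref{th:other} and Lemma~\ref{l:det} give a convex u.s.c.\ function $u$ that is positive on $H_0$ and zero on $H_1$. Let $v=u\circ\pi$. The set $R_0^e$ is a $G_\delta$ subset of $R_0$, dense by~(D), and it is covered by the closed sets $\{v\ge1/m\}$. By Baire's theorem, $v\ge\delta>0$ on some non-empty relatively open set $O\subset R_0$. Fix an ergodic $\rho\in O$. There is a finite set $I\subset\N^2$ such that $O$ contains every member of $R_0$ under which the process of the coordinates in $I$ has the same law as under $\rho$.

For $x\subset\N$, define $\rho^x$ by drawing the coordinates in $I$ from $\rho$ and setting $y_t(k,n)=\I_{V_{k,n}}(x)$ for all $t$ and all $(k,n)\notin I$. If $x$ is infinite, then $\rho^x\in R_1$, so $v(\rho^x)=0$. Also $\rho^s\to\rho^x$ as $s$ runs through the finite initial segments of $x$. By semicontinuity, every infinite set has an initial segment in
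$$J=\{s\text{ finite}:v(\rho^s)<\delta\}.$$
A family $\cT$ as in Lemma~\ref{l:tree} would contain all finite initial segments of some infinite set, so no such family exists. Hence $J$ carries a finitely supported $\tau\in\cK$. The mixture $\bar\rho=\int\rho^s\,d\tau(s)$ belongs to $R_0$ by the definition of $\cK$, and therefore to $O$. But $v(\bar\rho)<\delta$ by convexity, a contradiction.

\emph{The positive statement.} Apply Theorem~\ref{th:main}(ii) with $\alpha=1/2$. Since $W_\mu=\delta_\mu$ for $\mu\in H_0$, the resulting face contains $H_0$. Lemma~\ref{l:det} gives closed sets $D_m$ whose union has probability 0 under $H_0$ and 1 under $H_1$. Let $(T^m_n)_n$ be consistent at level $2^{-m}$, and put
$$T_n=\bigcup_{m\le n}\big(D_m^{(n)}\cap T_n^m\big).$$
Under $H_1$, almost surely $\omega$ lies in some $D_m$, and in $T^m_n$ for all large $n$. For $\mu\in H_0$, dominated convergence gives $\mu(T_n)\le\sum_m\min\{\mu(D_m^{(n)}),2^{-m}\}\to0$.
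\end{proof}
Both counterexamples live on the line, and the same proofs apply to time series over three letters. There $C_{k,N}$ is defined by forbidding the corresponding words of length $2j(k,n)+1$, and it is invariant up to null sets. Thus the second implication of Conjecture~5.2 in \citep{Ryabko:19} is false as stated, and becomes true if only convergence in probability is required under the null.

\section{Discussion}
For the three notions of consistency considered, the existence of a test depends only on the position of the two hypotheses in the compact convex set $\cS$. When the alternative is the complement of the null, closed faces are enough to describe the answer. For general alternatives they must be replaced by regular faces, and Theorem~\ref{th:naive} shows that the numbers $W_\mu(H_1)$ alone do not decide the question.

Several problems remain. Our tests come from compactness arguments, so it is natural to ask for {\bf algorithms} when the face $\Phi$ is described effectively. We have not characterized the pairs that admit a test {\bf consistent in probability} under both hypotheses. By \citep{Yao:weak}, or by Theorem~\ref{th:conj}, the answer must differ from Theorem~\ref{th:other}(a). Finally, for {\bf unbounded degrees} it would be useful to have a criterion that does not involve the choice of a compactification.

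\end{document}
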